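# A Short Proof That Minimum-Time Vehicle Blocks Combine into a Minimum Fleet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-depot vehicle scheduling has two natural objectives: a small fleet and a low operational cost. Freling, Wagelmans, and Paixão show that one schedule attains both minima when the cost is the time spent outside the depot. Their result presupposes that two trips are compatible whenever there is time to visit the depot between them. Under the same conditions, this paper gives a short direct proof, based on one inequality and without a case analysis. It shows that every minimum-cost set of vehicle blocks can be combined, at no extra cost, into a schedule with the minimum number of vehicles. The validity of their two-phase algorithm follows.

---

In the single-depot vehicle-scheduling problem (SDVSP), identical vehicles based at one depot must serve a set of timetabled trips, each exactly once. The work that a vehicle performs between two consecutive visits to the depot is called a *block*. In general, a schedule of least operational cost may need more vehicles than the timetable requires. We consider the cost structure in which every minute outside the depot is charged equally and waiting at the depot is free.

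Bunte and Kliewer (2009) survey models for the SDVSP, and we mention only the work closest to ours. Freling, Wagelmans, and Paixão (2001, Proposition 2), hereafter FWP, show that under this cost structure some schedule of minimum operational cost also uses the minimum number of vehicles. They base a two-phase algorithm on this result, and refer to Freling (1997) for the optimality of its second phase. According to FWP, Scott (1986) claims the result for arbitrary nonnegative weights on travel time and idle time, but that more general claim is false.

The only proof of the result that we know of is that of FWP. It argues by contradiction in a residual network. Its three steps distinguish paths by how they use *long* arcs, the connections that leave time for a depot visit. Paths without long arcs are evaluated by a telescoping sum, backward long arcs require correction terms, and forward long arcs require the path to be split.

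We keep the cancellation that underlies the first step and remove the other two. The idea is to start from a cheapest schedule that has no long arcs, and to *join the two ends* of each augmenting path by a single free arc, instead of rerouting vehicles along the path. The blocks then never change, and all paths can be handled at once.

The remaining ingredients are classical, and we prove what we need of them. The matching model goes back to Dantzig and Fulkerson (1954) and Fulkerson (1956). Augmenting paths are used as in Berge (1957) and counted as in Hopcroft and Karp (1973). That an augmentation changes a sum of node weights only at its two ends is familiar from vertex-weighted matching; see Dobrian et al. (2019, Lemma 1).

In §1 we formulate the problem and state our assumption. In §2 we describe the two-phase algorithm, prove the main result, and deduce that the algorithm is valid. Conclusions follow in §3.

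## 1. Mathematical Formulation

Let $N=\{1,\dots,n\}$ be the set of trips and let $d$ be the depot. Trip $i$ starts at location $b_i$ at time $bt_i$, and ends at location $e_i$ at time $et_i>bt_i$. Travel times $trav(\cdot,\cdot)$ are nonnegative. The arcs

$$E=\{(i,j): et_i+trav(e_i,b_j)\le bt_j\}$$

are the *compatible* pairs of trips. Starting times increase along arcs, so $E$ has no directed cycle. Define

$$p_j=bt_j-trav(d,b_j),\qquad r_i=et_i+trav(e_i,d).$$

A vehicle pulls out of the depot at time $p_j$ to serve trip $j$, and can be back at time $r_i$ after trip $i$. We assume that a connection that can be made through the depot counts as compatible:

$$r_i\le p_j\ \Longrightarrow\ (i,j)\in E. \tag{1}$$

This holds, for instance, when travel times are shortest-route times. FWP use (1) tacitly, both in the first step of their proof and when they combine blocks. We show in §2.3 that their proposition is false without it.

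### 1.1. Schedules as Matchings

Give each trip $i$ a start node $i^-$ and an end node $i^+$, and view each arc $(i,j)\in E$ as an edge between $i^+$ and $j^-$. A *schedule* is a matching $Q$ in this bipartite graph, where $(i,j)\in Q$ means that some vehicle serves $j$ directly after $i$. Since $E$ is acyclic, $Q$ divides the trips into sequences, one for each trip without a predecessor. Hence $Q$ uses $n-|Q|$ vehicles.

### 1.2. The Cost Structure

As in FWP, a vehicle pays $trav(d,b_j)$ before its first trip $j$, pays $trav(e_i,d)$ after its last trip $i$, and pays

$$c_{ij}=\min\{bt_j-et_i,\ trav(e_i,d)+trav(d,b_j)\}$$

between consecutive trips $i$ and $j$. Let $c(Q)$ denote the total operational cost. Adding an arc $(i,j)$ to a schedule replaces $trav(e_i,d)+trav(d,b_j)$ by $c_{ij}$. Therefore

$$c(Q)=c(\emptyset)+\sum_{(i,j)\in Q}\min\{p_j-r_i,\,0\}. \tag{2}$$

An arc $(i,j)\in E$ is *long* if $r_i\le p_j$, and *short* otherwise. These two classes are the sets $E^l$ and $E^s$ of FWP. By (2), adding or deleting long arcs does not change the cost.

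## 2. The Two-Phase Approach

A schedule $B\subseteq E^s$ is a *set of blocks*, its trip sequences being the blocks. A block with first trip $j$ and last trip $i$ occupies the nonempty time interval $[p_j,r_i)$. By (1), a long arc leads from the last trip of one block to the first trip of another exactly when the former block ends no later than the latter starts.

### 2.1. The Algorithm

**Phase 1.** Find a schedule $B$ of minimum cost among those contained in $E^s$.

**Phase 2** (Algorithm Combine of FWP). List the blocks of $B$ by nondecreasing starting time. Give the first unassigned block to a new vehicle. As long as possible, append to this vehicle the first unassigned block that starts at or after the end of its current last block. Repeat with new vehicles until all blocks are assigned.

### 2.2. Validity of the Algorithm

The following result contains Proposition 2 of FWP.

**PROPOSITION 1.** *Assume (1) and the cost structure of §1.2. Let $B$ be any schedule of minimum cost among those contained in $E^s$. Then there is a set $L$ of long arcs such that $B\cup L$ is a schedule that minimizes both the operational cost and the number of vehicles over all schedules.*

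PROOF. Deleting the long arcs of a schedule preserves its cost, so $B$ has minimum cost among all schedules. For a schedule $M$, put

$$f(M)=c(\emptyset)+\sum_{(u,v)\in M}(p_v-r_u).$$

This number depends only on which nodes $M$ covers. By (2), $c(M)\le f(M)$ and $c(B)=f(B)$.

Let $Q$ be a schedule with the fewest vehicles. The components of the symmetric difference $B\triangle Q$ are paths and cycles that alternate between $B$ and $Q$. In each, the edges of $Q$ outnumber those of $B$ by at most one. So at least $|Q|-|B|$ components are *augmenting paths*, that is, paths whose first and last edges lie in $Q$.

Let $P$ be one of them. Its length is odd, so its ends are nodes $i^+$ and $j^-$. Neither is covered by $B$, since $P$ is a whole component. Thus $B\triangle P$ is a schedule that covers exactly the nodes covered by $B$ together with $i^+$ and $j^-$, and

$$c(B)\ \le\ c(B\triangle P)\ \le\ f(B\triangle P)\ =\ c(B)+p_j-r_i. \tag{3}$$

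Hence $r_i\le p_j$, and by (1) the pair $(i,j)$ is itself a long arc.

Let $L$ consist of these arcs, one for each augmenting path. The paths are node-disjoint and $B$ covers none of their ends, so $B\cup L$ is a schedule. It has cost $c(B)$. It also has at least $|Q|$ arcs, so it uses no more vehicles than $Q$. □

It remains to see that Phase 2 does as well as $L$. This is the standard argument for partitioning intervals (see Hashimoto and Stevens 1971, Gupta et al. 1979).

**COROLLARY 2.** *Assume (1) and the cost structure of §1.2. However ties are broken, the algorithm of §2.1 returns a schedule that minimizes both the operational cost and the number of vehicles. This schedule is therefore optimal for every fixed cost $K\ge 0$ per vehicle.*

PROOF. Phase 2 adds only long arcs, so the cost stays at its minimum $c(B)$. Suppose that Phase 2 uses $k$ vehicles. Let $X$ be the first block of the last vehicle, and let $\tau$ be its starting time.

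Each earlier vehicle was filled while $X$ was unassigned, so its first block precedes $X$ in the list. Let $Y$ be the last of its blocks that precedes $X$. Then $Y$ starts no later than $\tau$. It also ends after $\tau$, for otherwise the vehicle would have continued with $X$ or with a block preceding $X$.

Counting $X$, we have found $k$ blocks whose intervals contain $\tau$. No two of them share a vehicle in the schedule $B\cup L$ of Proposition 1. The minimum number of vehicles is therefore at least $k$. □

### 2.3. Remarks on the Statement

*Ties.* It is not true that every minimum-cost schedule uses the fewest vehicles. If there are just two trips and $(1,2)$ is a long arc, then one vehicle and two vehicles have the same operational cost. Proposition 2 of FWP must therefore be read as an existence statement, which agrees with their explanation of it. Proposition 1 says more: any minimum-cost schedule can be brought to minimum fleet size by changing only its long arcs.

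The same example with $r_1=p_2$ shows that Phase 2 must allow a block to start at the instant another ends. FWP print a strict inequality in their set of feasible block pairs. We use the weak one, which matches their definition of $E^l$.

*Assumption (1) cannot be dropped.* Let trips 1 and 2 run from time 0 to 1, and trips 3 and 4 from time 4 to 5, with all locations distinct. Let all travel times between distinct locations be 1, except that

$$trav(e_2,d)=trav(d,b_3)=2,\qquad trav(e_1,b_4)=4.$$

Then $r_1=p_3=2$, $r_2=p_4=3$, and $E=\{(1,3),(2,3),(2,4)\}$, so (1) fails for the pair $(1,4)$. The only short arc is $(2,3)$. By (2), the unique minimum-cost schedule is $\{(2,3)\}$, which uses three vehicles. The schedule $\{(1,3),(2,4)\}$ uses two.

## 3. Conclusions

When the cost is the time spent outside the depot and connections through the depot are allowed, the agreement of the two objectives comes down to inequality (3). For a cheapest set of blocks, each vehicle that an augmenting path would save can be saved by one free connection at the depot. The proof needs no residual network, correction terms, or splitting of paths. It also applies directly to whichever blocks Phase 1 returns, which is what the validity of the two-phase algorithm requires.

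## References

Berge, C. 1957. Two theorems in graph theory. *Proc. Nat. Acad. Sci. USA* **43** 842–844.

Bunte, S., N. Kliewer. 2009. An overview on vehicle scheduling models. *Public Transport* **1** 299–317.

Dantzig, G. B., D. R. Fulkerson. 1954. Minimizing the number of tankers to meet a fixed schedule. *Naval Res. Logist. Quart.* **1** 217–222.

Dobrian, F., M. Halappanavar, A. Pothen, A. Al-Herz. 2019. A 2/3-approximation algorithm for vertex weighted matching in bipartite graphs. *SIAM J. Sci. Comput.* **41** A566–A591. Numbering as in arXiv:1804.08016.

Freling, R. 1997. Models and techniques for integrating vehicle and crew scheduling. Ph.D. thesis, Erasmus University, Rotterdam, The Netherlands. Cited after FWP.

Freling, R., A. P. M. Wagelmans, J. M. Pinto Paixão. 2001. Models and algorithms for single-depot vehicle scheduling. *Transportation Sci.* **35** 165–180.

Fulkerson, D. R. 1956. Note on Dilworth's decomposition theorem for partially ordered sets. *Proc. Amer. Math. Soc.* **7** 701–702.

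Gupta, U. I., D. T. Lee, J. Y.-T. Leung. 1979. An optimal solution for the channel-assignment problem. *IEEE Trans. Computers* **C-28** 807–810.

Hashimoto, A., J. Stevens. 1971. Wire routing by optimizing channel assignment within large apertures. *Proc. 8th Design Automation Workshop*, 155–169.

Hopcroft, J. E., R. M. Karp. 1973. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Comput.* **2** 225–231.

Scott, D. 1986. Minimal fleet size in transhipment-type vehicle scheduling problems. Technical Report 487, Université de Montréal, Montréal, Canada. Cited after FWP.
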